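\documentclass{amsart}
\usepackage{amssymb,amsmath,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\re}{\mathbb{R}}
\newcommand{\st}{\mathit{s.t.}}
\newcommand{\Pc}{\mathscr{P}}
\newcommand{\qmod}[1]{\mathit{QM}[#1]}

\begin{document}

\title[Relaxation order versus uncertainty size]
{Relaxation order versus uncertainty size in robust approximation
with polynomial perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies whether the error of a sum-of-squares relaxation of a
robust constraint can be absorbed by enlarging the uncertainty set.
With two or more uncertain parameters, this is possible exactly when the
perturbation has degree at most three.
We prove that all cubics nonnegative on a fixed neighborhood of a compact
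semialgebraic set have Putinar certificates of one fixed degree.
No positivity margin or condition on the zeros is needed.
For an ellipsoid in $\re^r$, the lowest relaxation loses a factor of at most
$8\sqrt r+1$ in the radius. The $k$th relaxation loses a factor
$O(\sqrt{r/k}+\log k)$, and the optimal factor tends to one as $k\to\infty$.
For quartics, already in two variables, no semidefinite program of any size
achieves any finite factor.
\end{abstract}

\maketitle

\section{Introduction}

Decisions under uncertainty are often required to satisfy a constraint with
high probability. A chance constrained optimization (CCO) problem with
polynomial perturbation is
\begin{equation}\label{eq:cco}
\left\{\begin{array}{cl}
\min\limits_{x\in X} & f(x)\\
\st & \mathbb{P}\{\xi: h(x,\xi)\ge 0\}\ge 1-\epsilon,
\end{array}\right.
\end{equation}
where $h$ is affine in the decision $x$ and has degree at most $d$ in the
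random vector $\xi\in\re^r$.
Rao, Yang, Zhou and Zhong \cite{RYZZ} approximate \eqref{eq:cco} in two steps.
First, they impose the constraint on an ellipsoid
\[
U_\Gamma=\{\xi: g_\Gamma(\xi)\ge0\},\qquad
g_\Gamma(\xi)=\Gamma-(\xi-\mu)^T\Lambda^{-1}(\xi-\mu),
\]
where $\Gamma>0$ and $\Lambda\succ0$.
Write $\Pc_d(U)$ for the cone of polynomials of degree at most $d$ that are
nonnegative on $U$. The robust approximation has the value
\begin{equation}\label{eq:robust}
f^{\min}(\Gamma):=\inf\{f(x): x\in X,\ h(x,\cdot)\in\Pc_d(U_\Gamma)\}.
\end{equation}
Second, they replace this cone by a truncated quadratic module.
This gives the $k$th order sum-of-squares (SOS) approximation
\begin{equation}\label{eq:sos}
f_k^{sos}(\Gamma):=\inf\{f(x): x\in X,\ h(x,\cdot)\in\qmod{g_\Gamma}_{2k}\}.
\end{equation}
Their method raises the order $k$ in an inner loop and tunes the size $\Gamma$
in an outer loop.

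A low order and a large size both make the approximation more conservative.
Since the size is tuned anyway, it is natural to compare the two effects.
\emph{Does a fixed relaxation order cost no more than a fixed enlargement of
the ellipsoid, whatever the problem data are?}
An affine change of variables turns $U_\Gamma$ into the unit ball.
So the question concerns the \emph{inflation factor}
\[
\theta_k(r,d):=\inf\big\{R\ge1:\
\Pc_d(B_R)\subseteq\qmod{1-\|\xi\|^2}_{2k}\big\},
\]
where $B_R=\{\xi\in\re^r:\|\xi\|\le R\}$ and $\inf\emptyset=\infty$.
For $R>\theta_k(r,d)$, all problem data satisfy
\begin{equation}\label{eq:sandwich}
f^{\min}(\Gamma)\le f_k^{sos}(\Gamma)\le f^{\min}(R^2\Gamma).
\end{equation}
If $r=1$ or $d\le2$, then $\theta_k(r,d)=1$ at the lowest order, by the
Markov--Luk\'acs theorem and the S-lemma.
The following theorem covers all other cases.

\begin{theorem}\label{thm:main}
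Let $r\ge2$.
\begin{enumerate}
\item[(i)] We have $\theta_k(r,3)\to1$ as $k\to\infty$.
\item[(ii)] We have $\theta_2(r,3)\le 8\sqrt r+1$.
There is an absolute constant $C$ such that
$\theta_k(r,3)\le C(\sqrt{r/k}+\log k)$ for all $k\ge2$.
\item[(iii)] If $d\ge4$, then $\theta_k(r,d)=\infty$ for every $k$.
Moreover, for no finite $R$ is there a semidefinite representable set $K$ with
$\Pc_d(B_R)\subseteq K\subseteq\Pc_d(B_1)$.
\end{enumerate}
\end{theorem}

Measuring conservatism by inflating the uncertainty set is an idea of Ben-Tal
and Nemirovski. We refer to \cite{BEN09} for such factors for uncertain conic
constraints. We have not found an earlier study of them for general polynomial
perturbations.

Convergence of \eqref{eq:sos} is proved in \cite{RYZZ} under strict
feasibility. Optimal degree bounds for Putinar's Positivstellensatz
\cite{PUT93} were recently announced in \cite{BGH26}.
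They certify $p+\eta$, with a degree that grows as the margin $\eta$ tends to
zero. Certificates for polynomials with zeros are given in
\cite{BSS12,MAR06,NIE14} under second order conditions, and there the degree
depends on the polynomial.
These results do not bound $\theta_k$, because $\Pc_3(B_R)$ contains
polynomials with arbitrarily ill-conditioned zeros inside $B_1$.
Uniform degree bounds fail in general in dimension two or more \cite{SCH05}.
The special structure of local minima of cubics is studied in \cite{AZ22}.

For maximizing a \emph{homogeneous} cubic on the sphere, the best approximation
ratio known to us for the $k$th relaxation is $O(\sqrt{r/k})$
\cite{BGG17,HKPT24}. That ratio is at most $\theta_k(r,3)$; see
Section~\ref{sc:conclusion}.
For $k\le r/\log^2r$, part (ii) obtains the same order for the whole cone of
inhomogeneous cubics.

Scheiderer \cite{SCH18} proved that $\Pc_d(B_1)$ has no semidefinite
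representation when $r\ge3$, $d\ge4$ or $r=2$, $d\ge6$.
His argument starts from globally nonnegative polynomials that are not SOS,
and it adapts to (iii) in those cases.
The new cases of (iii) are $r=2$ and $d=4,5$, where no such polynomials exist
by Hilbert's theorem. In these cases each individual member of $\Pc_d(B_1)$
even has a Putinar certificate \cite{SCH06}.

\subsection*{Contribution}
Our results are as follows.
\begin{itemize}
\item We prove a Positivstellensatz for cubics that allows zeros and has a
degree bound independent of the polynomial. It holds for every archimedean
quadratic module. As a consequence, \eqref{eq:sos} converges for all but
countably many $\Gamma$, without strict feasibility.
\item We bound the inflation factor for cubics in terms of the dimension and
the order. At the lowest order the certificate is an explicit identity.
\item We give a family of bivariate quartics, each nonnegative on a half-plane,
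that no single semidefinite program can certify on any open set.
\end{itemize}

Section~\ref{sc:pre} collects background.
Sections~\ref{sc:cubic}, \ref{sc:size} and \ref{sc:quartic} prove parts (i),
(ii) and (iii) of Theorem~\ref{thm:main}, respectively.
Section~\ref{sc:conclusion} discusses what remains open.

\section{Preliminaries}\label{sc:pre}

\subsection*{Notation}
The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm
for matrices. The $l$th unit vector is $e_l$.
For an index set $J$, the vector $z_J$ is obtained from $z$ by setting the
entries outside $J$ to zero.
Likewise, $z_{<l}$ keeps the entries before $l$, and $z_{<J}:=z_{<\min J}$.
A cubic is a polynomial of degree at most three.
The letters $c,C$ denote positive constants that may change between
occurrences.

\subsection{Quadratic modules}
Let $g=(g_1,\dots,g_m)$ and $S=\{\xi:g(\xi)\ge0\}$.
The quadratic module $\qmod g$ consists of all sums
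$\sigma_0+\sum_i\sigma_ig_i$ with SOS polynomials $\sigma_i$.
Its truncation $\qmod g_{2k}$ requires every summand to have degree at most
$2k$. The module is \emph{archimedean} if it contains $R^2-\|\xi\|^2$ for some
$R$.

We use the matrix Positivstellensatz of Scherer and Hol \cite{SH06}.
If $\qmod g$ is archimedean and a symmetric matrix polynomial $G$ is positive
definite on $S$, then
\begin{equation}\label{eq:SH}
G=H_0^TH_0+\sum_ig_iH_i^TH_i
\end{equation}
for some matrix polynomials $H_i$.

\begin{lemma}\label{lem:matrix}
Assume $\qmod g$ is archimedean. Let $\mathcal G$ be a compact set of symmetric
matrix polynomials of fixed size and bounded degree, each positive definite on
$S$. Then there is $k$ such that $v^TGv\in\qmod g_{2k}$ for all
$G\in\mathcal G$ and all vectors $v$ of affine polynomials.
\end{lemma}
\begin{proof}
Positive definiteness on the compact set $S$ is an open condition on $G$.
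So $\mathcal G$ is covered by finitely many simplices whose vertices are
positive definite on $S$.
Apply \eqref{eq:SH} to these vertices and take convex combinations.
\end{proof}

\subsection{Semidefinite representable sets}
A set is \emph{semidefinite representable} if it has the form
$K=\{\pi(Z):Z\in\mathcal A,\ Z\succeq0\}$, where $\mathcal A$ is an affine
space of symmetric matrices and $\pi$ is linear.
Truncated quadratic modules are of this form, and the class is closed under
intersection with linear subspaces.
The next lemma is a known tool \cite{FAW21,GPT13,SCH18}.
We include its proof for completeness.

\begin{lemma}\label{lem:shadow}
Let $K\subseteq\Pc_d(\Omega)$ be semidefinite representable, where $\Omega$ is
nonempty and open. Then there are an open box in $\Omega$ and a finite
dimensional space $W$ of analytic functions on it, such that every $p\in K$ is
a sum of squares of elements of $W$ on that box.
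\end{lemma}
\begin{proof}
We may assume that $\Omega$ is a ball and $K\ne\emptyset$.
After restricting to the range of a feasible matrix of maximal rank, we may
also assume that $\mathcal A$ contains a positive definite matrix.
For $\xi\in\Omega$, minimizing $\pi(Z)(\xi)$ is then a strictly feasible
semidefinite program with a nonnegative value.
Its dual optimum is attained. So there are a scalar $\beta$ and a square matrix
$H$ with
\[
\pi(Z)(\xi)=\beta^2+\operatorname{tr}(H^TZH)\qquad\text{for all }Z\in\mathcal A.
\]
This condition on $(\xi,\beta,H)$ is semialgebraic.
Hence $\beta,H$ can be chosen as semialgebraic functions of $\xi$, and such
functions are analytic on a dense open set \cite{BCR98}.
Let $W$ be spanned by $\beta$ and the entries of $H$ on a box in that set.
\end{proof}

\section{CCO with cubic perturbation}\label{sc:cubic}

This section proves the following theorem.
Taking $g=1-\|\xi\|^2$ and $V=\{\|\xi\|<R\}$ with $R>1$ gives
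Theorem~\ref{thm:main}(i).

\begin{theorem}\label{thm:cubic}
Assume $\qmod g$ is archimedean and $S=\{g\ge0\}$ is nonempty.
For every open set $V\supseteq S$, there is $k$ such that
$\Pc_3(V)\subseteq\qmod g_{2k}$.
\end{theorem}

We will write each $p\in\Pc_3(V)$ as $v^TGv$, as in Lemma~\ref{lem:matrix}.
All ill-conditioning of $p$ is placed in the affine vector $v$, so that $G$
stays in a compact set.

\subsection{Comparison with a quadratic form}
We work with a cubic form $P$ and a positive semidefinite quadratic form $a$
on $\re^n$ such that
\begin{equation}\label{eq:dom}
|P(z)|\le\|z\|\,a(z)\qquad\text{for all }z\in\re^n.
\end{equation}
Choose orthonormal coordinates with
\[
a(z)=\sum_is_i^2z_i^2,\qquad s_1\ge\dots\ge s_n\ge0,
\]
and let $T$ be the symmetric trilinear form with $P(z)=T(z,z,z)$.

\begin{lemma}\label{lem:split}
Assume \eqref{eq:dom}. If the supports of $w,w'$ lie strictly before the
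support of $u$, then
\begin{equation}\label{eq:tri}
|T(u,w,w')|\le\|u\|\sqrt{a(w)a(w')},\qquad
|T(u,u,w)|\le\|u\|\sqrt{a(u)a(w)}.
\end{equation}
Moreover, $P(z)=\sum_lz_lq_l(z)$ for quadratic forms $q_l$ with $|q_l|\le4a$.
\end{lemma}
\begin{proof}
To prove \eqref{eq:tri}, we may assume $s_n>0$, by adding a small multiple of
$\|z\|^2$ to $a$ and passing to the limit.
Suppose a binary cubic form is bounded by $M$ in absolute value on the unit
circle. Then its coefficients of $X^2Y$ and $XY^2$ are at most $3M$ in absolute
value, by Bernstein's inequality for trigonometric polynomials.

Let $\|u\|=\|w\|=1$, so that $a(w)\ge a(u)$.
On the unit circle, \eqref{eq:dom} gives
\[
|P(Xw+Yu)|\le a(w),\qquad
\Big|P\Big(\frac{Xw}{\sqrt{a(w)}}+\frac{Yu}{\sqrt{a(u)}}\Big)\Big|
\le\frac1{\sqrt{a(u)}}.
\]
The $X^2Y$ coefficient of the first form gives $|T(u,w,w)|\le a(w)$.
A symmetric bilinear form has the same norm as its quadratic form, so the first
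bound follows. The $XY^2$ coefficient of the second form gives the second
bound.

Finally, $P(z_{<l+1})-P(z_{<l})=z_lq_l(z)$, where
\begin{equation}\label{eq:ql}
q_l(z)=3T(e_l,z_{<l},z_{<l})+3z_lT(e_l,e_l,z_{<l})+z_l^2P(e_l).
\end{equation}
With $X=\sqrt{a(z_{<l})}$ and $Y=s_l|z_l|$, we get
$|q_l|\le3X^2+3XY+Y^2\le4(X^2+Y^2)\le4a$.
\end{proof}

Let $S_\delta$ be the set of points within distance $\delta$ of $S$.
Fix $\delta\in(0,1]$ with $S_{2\delta}\subseteq V$.
In the rest of this section, constants depend only on $r$, $S$ and $\delta$.

\begin{lemma}\label{lem:model}
There is $c_0>0$ with the following property.
Let $p\in\Pc_3(V)$ and $P(\tau,\xi)=\tau^3p(\xi/\tau)$.
Then some positive semidefinite quadratic form $a$ on $\re^{r+1}$ satisfies
\eqref{eq:dom} and
\begin{equation}\label{eq:lower}
p(\xi)\ge c_0\,a(1,\xi)\qquad\text{for all }\xi\in S_\delta.
\end{equation}
\end{lemma}
\begin{proof}
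Let $\xi^0$ minimize $p$ on $S_\delta$.
Expand $p(\xi^0+u)=p_0+p_1(u)+p_2(u)+p_3(u)$ into forms, and set
\[
b(u)=p_2(u)+2\delta^{-2}p_0\|u\|^2 .
\]
For a unit vector $e$, the cubic $\phi(s)=p(\xi^0+se)$ is nonnegative on
$[-\delta,\delta]$. Thus
\begin{equation}\label{eq:oddeven}
|sp_1(e)+s^3p_3(e)|\le p_0+s^2p_2(e)\qquad(0\le s\le\delta).
\end{equation}
Taking $s=\delta$ shows $p_0\le\delta^2b(e)$ and $|p_2(e)|\le b(e)$.
Combining $s=\delta$ and $s=\delta/2$ then gives $|p_3(e)|\le Cb(e)$.
Hence $|p_1(e)|\le p_0/s+Csb(e)$ for $0<s\le\delta$.
Choose $s=\sqrt{p_0/b(e)}$ if $p_0>0$, and let $s\to0$ otherwise.
This yields $|p_1(e)|\le C\sqrt{p_0b(e)}$.
With $u=\xi-\tau\xi^0$, we have
\[
P(\tau,\xi)=p_0\tau^3+\tau^2p_1(u)+\tau p_2(u)+p_3(u).
\]
So \eqref{eq:dom} holds for $a=C_1(p_0\tau^2+b(u))$ with a large constant
$C_1$.

It remains to prove \eqref{eq:lower}, which is clear at $\xi^0$.
Let $\xi=\xi^0+te\in S_\delta$ with $t>0$.
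For $s\in[\delta/2,\delta]$, consider the nodes
\[
(t_1,\dots,t_5)=\big(-s,\ 0,\ \min\{t/2,\delta\},\ t,\ t+\delta\big).
\]
The cubic $\phi$ is nonnegative at all five nodes.
Its fourth divided difference vanishes:
\[
\sum_{i=1}^5\frac{\phi(t_i)}{\omega_i}=0,\qquad
\omega_i=\prod_{j\ne i}(t_i-t_j).
\]
The signs of the $\omega_i$ are $+,-,+,-,+$.
Since $t$ is at most the diameter of $S_\delta$, we have $\omega_1\le C$ and
$|\omega_2|,|\omega_4|\ge ct^2$. Using $p_0\le p(\xi)$, we obtain
\[
0\le\phi(-s)\le Ct^{-2}\big(\phi(0)+\phi(t)\big)\le2Ct^{-2}p(\xi).
\]
This holds on the fixed interval $\delta/2\le s\le\delta$, so it bounds the
coefficients of $\phi$. In particular $t^2|p_2(e)|\le Cp(\xi)$.
Therefore $p_0+t^2b(e)\le Cp(\xi)$, which is \eqref{eq:lower}.
\end{proof}

\subsection{A uniform degree bound}
The next estimate does not depend on the ratios of the weights $s_i$.
This independence is what makes the degree bound uniform.

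\begin{lemma}\label{lem:align}
Let $s_1,\dots,s_\nu>0$ and $\eta>0$. Suppose $z,y\in\re^\nu$ satisfy
\[
|s_iz_iy_j-s_jz_jy_i|\le\tfrac12\eta^2\max\{s_i,s_j\}\qquad\text{for all }i,j.
\]
Then there are $z',y'\in\re^\nu$ and $\gamma\ne0$ such that, for all $i$,
\[
s_iz_i'=\gamma y_i',\qquad |z_i'-z_i|\le2\eta,\qquad |y_i'-y_i|\le2\eta.
\]
\end{lemma}
\begin{proof}
It suffices to find $\gamma\ne0$ with
\begin{equation}\label{eq:gamma}
|s_iz_i-\gamma y_i|\le2\eta\max\{s_i,|\gamma|\}\qquad\text{for all }i.
\end{equation}
Indeed, we can then adjust $z_i$ if $s_i\ge|\gamma|$, and adjust $y_i$
otherwise.

Suppose some $j$ has $|z_j|,|y_j|\ge\eta/2$. Take $\gamma=s_jz_j/y_j$. Then
\[
|s_iz_i-\gamma y_i|
\le\frac{\eta^2}2\max\Big\{\frac{s_i}{|y_j|},\frac{|\gamma|}{|z_j|}\Big\}
\le\eta\max\{s_i,|\gamma|\}.
\]

Suppose there is no such index.
Let $I=\{i:|z_i|\ge\eta\}$ and $J=\{j:|y_j|\ge\eta\}$.
For $i\in I$ and $j\in J$ we have $|y_i|,|z_j|<\eta/2$, so
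\[
\eta^2s_i\le s_i|z_iy_j|\le\tfrac34\eta^2\max\{s_i,s_j\}.
\]
The maximum must be $s_j$. Hence $s_i|z_i|/\eta\le\eta s_j/|y_j|$.
Choose $\gamma>0$ that is at least $s_i|z_i|/\eta$ for all $i\in I$ and at most
$\eta s_j/|y_j|$ for all $j\in J$.
Then $s_i|z_i|$ and $\gamma|y_i|$ are both at most $\eta\max\{s_i,\gamma\}$
for every $i$. This gives \eqref{eq:gamma}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
Let $0\ne p\in\Pc_3(V)$, and take $P,a$ from Lemma~\ref{lem:model}.
Use orthonormal coordinates $z$ on $\re^{r+1}$ that diagonalize $a$ as above.
Let $\nu$ be the rank of $a$ and $v(z)=(s_1z_1,\dots,s_\nu z_\nu)^T$, so that
$a=\|v\|^2$.
In Lemma~\ref{lem:split}, the bound $|q_l|\le4a$ means that $q_l=v^TL_lv$ for a
symmetric matrix with $\|L_l\|\le4$. Thus
\[
P(z)=v(z)^TL(z)v(z),\qquad L(z):=\sum_lz_lL_l .
\]
The matrix $L(z)$ need not be positive definite.
We correct it by the symmetric matrix $N(z)$ defined by
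\[
y^TN(z)y=\sum_{i,j\le\nu}
\Big(\frac{s_iz_iy_j-s_jz_jy_i}{\max\{s_i,s_j\}}\Big)^2 .
\]
Its coefficients are bounded by a constant, $N(z)\succeq0$, and
$v(z)^TN(z)v(z)=0$.

Let $z$ represent $(1,\xi)$ with $\xi\in S$, and let $y\in\re^\nu$ be a unit
vector. Suppose $y^TN(z)y\le\eta^4/4$.
Apply Lemma~\ref{lem:align} to the first $\nu$ coordinates of $z$, and leave
the others unchanged.
If $\eta$ is a small enough constant, the resulting $z'$ represents
$\tau(1,\xi')$ with $\tau\ge1/2$ and $\xi'\in S_\delta$.
Since $v(z')=\gamma y'$, the bound \eqref{eq:lower} gives
\[
y'^TL(z')y'=\gamma^{-2}P(z')\ge c_0\tau\gamma^{-2}a(z')
\ge\tfrac12c_0\|y'\|^2 .
\]
Hence $y^TL(z)y\ge c_0/2-C\eta$.
Fix the constant $\eta$ so that this is at least $c_0/4$.

If instead $y^TN(z)y>\eta^4/4$, we only use $y^TL(z)y\ge-C$.
So, for a large enough constant $C_2$, the matrix
\[
G(\xi):=L(z)+C_2N(z)
\]
satisfies $G(\xi)\succeq(c_0/4)I$ on $S$.
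It has degree at most two, its coefficients are bounded by a constant, and
$p=v^TGv$.
For each size $\nu\le r+1$, these bounds define a compact set of matrix
polynomials that does not depend on $p$.
Lemma~\ref{lem:matrix} completes the proof.
\end{proof}

\subsection{Convergence without strict feasibility}

\begin{cor}\label{cor:conv}
Let $d=3$, and let $f$ and $X$ be arbitrary.
Then $f_k^{sos}(\Gamma)\to f^{\min}(\Gamma)$ at every $\Gamma>0$ where
$f^{\min}$ is right continuous. This includes all but countably many $\Gamma$.
\end{cor}
\begin{proof}
By Theorem~\ref{thm:main}(i), for each $R>1$ the bounds \eqref{eq:sandwich}
hold for all large $k$. Let $R\downarrow1$.
The function $f^{\min}$ is nondecreasing with values in $[-\infty,\infty]$, so
it has at most countably many discontinuities.
\end{proof}

The neighborhood $V$ in Theorem~\ref{thm:cubic} cannot be replaced by $S$,
even for a ball.

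\begin{example}
Let $F(y)$ be a nonnegative quartic form on $\re^4$ that is not SOS.
The form $\|y\|^4$ is interior to the SOS cone. So after scaling $F$, we have
$\|y\|^4-F(y)=\|q(y)\|^2$ for a vector $q$ of ten quadratic forms.
For $\xi=(t,y,w)\in\re^{1+4+10}$, consider the cubic
\[
p=4(1-t)^2-2w^Tq(y)+\|w\|^2=4(1-t)^2-\|y\|^4+F(y)+\|w-q(y)\|^2 .
\]
It is nonnegative on $B_1$, because $2(1-t)\ge1-t^2\ge\|y\|^2$ there.
Suppose $p\in\qmod{1-\|\xi\|^2}$.
Substitute $w=q(y)$ and $t=(1-\|y\|^2-\|q(y)\|^2)^{1/2}$.
The result is $F(y)+O(\|y\|^6)$, and it is a sum of squares of power series.
Its lowest order part $F$ is then SOS, a contradiction.
\end{example}

\section{Size of the enlarged uncertainty set}\label{sc:size}

This section proves Theorem~\ref{thm:main}(ii). All constants are now absolute.
Write $g=1-\|\xi\|^2$ and $Q_k=\qmod g_{2k}$.

\begin{lemma}\label{lem:zero}
Let $R>1$ and $p\in\Pc_3(B_R)$. Then
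\begin{equation}\label{eq:normal}
p=\lambda g+a(u)+\frac{P(u)}{R-1},\qquad u=\xi-\xi^0,
\end{equation}
where $\lambda\ge0$, $\xi^0\in B_1$, and the forms $a,P$ satisfy
\eqref{eq:dom}.
\end{lemma}
\begin{proof}
Let $\lambda$ be the largest number with $p-\lambda g\ge0$ on $B_1$.
By maximality, $p-\lambda g$ vanishes at some $\xi^0\in B_1$.
It is nonnegative on $B_R$, because $g\le0$ outside $B_1$.
So its gradient also vanishes at $\xi^0$, which gives \eqref{eq:normal}.
Evaluating $p-\lambda g$ at $u=\pm(R-1)e$ for unit vectors $e$ gives
$|P(e)|\le a(e)$.
\end{proof}

A rotation preserves $Q_k$. We therefore assume that $a$ is diagonal, as in
Lemma~\ref{lem:split}.

\subsection{The lowest order}

\begin{theorem}\label{thm:low}
If $R=8\sqrt r+1$, then $\Pc_3(B_R)\subseteq Q_2$.
\end{theorem}
\begin{proof}
By \eqref{eq:normal}, it suffices to show $8\sqrt r\,a(u)+P(u)\in Q_2$.
Take $q_l$ from Lemma~\ref{lem:split}, and evaluate $a,P,q_l$ at
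$u=\xi-\xi^0$. Expanding the squares verifies that
\begin{align*}
8\sqrt r\,a+P={}&\Big(4\sqrt r\,a-\sum_l\xi^0_lq_l\Big)+2\sqrt r\,a\,g\\
&+\frac1{4\sqrt r}\sum_l\Big[(4a+q_l)(1+\sqrt r\,\xi_l)^2
+(4a-q_l)(1-\sqrt r\,\xi_l)^2\Big].
\end{align*}
The quadratic forms $4a\pm q_l$ are nonnegative, hence SOS.
The same holds for the first bracket, since $\sum_l|\xi_l^0|\le\sqrt r$.
\end{proof}

\subsection{Higher orders}
The following lemma combines the averaging method of Reznick \cite{REZ95}
(see also \cite{FF21}) with the Fej\'er kernel.

\begin{lemma}\label{lem:block}
Let $z,v$ be vectors of affine polynomials in $\xi$, with $z$ of length $n$.
Put $t=\|z\|^2$ and assume $1-t\in Q_1$.
Let $M$ be a linear matrix-valued map with $\|M(y)\|\le\|y\|$ on $\re^n$.
Then, for all integers $j\ge0$ and $m\ge1$,
\begin{align}
2nt\|v\|^2-\|M(z)v\|^2&\in Q_2,\label{eq:block1}\\
\Big(t+\frac{Cn}{j+1}\big(t+m^{-2}\big)\Big)\|v\|^2-\|M(z)v\|^2
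&\in Q_{jm+2}.\label{eq:block2}
\end{align}
\end{lemma}
\begin{proof}
For each $y\in\re^n$, the polynomial $H(y)=\|y\|^2\|v\|^2-\|M(y)v\|^2$ is SOS
in $\xi$. For a standard Gaussian vector $y$ and $i\ge0$, rotation invariance
gives
\[
\mathbb E\big[(y^Tz)^{2i+2}H(y)\big]
=(2i+1)!!\;t^i\Big((2i+2)H(z)+t\sum_lH(e_l)\Big).
\]
The left side is SOS, because the SOS cone of bounded degree is closed and
convex. The polynomial $n\|v\|^2-\sum_lH(e_l)$ is also SOS. Hence
\begin{equation}\label{eq:rez}
t^i\Big[\Big(1+\frac n{2i+2}\Big)t\|v\|^2-\|M(z)v\|^2\Big]\quad\text{is SOS.}
\end{equation}
The case $i=0$ implies \eqref{eq:block1}.

Let $\ell=m+1$. Define a polynomial $\psi$ of degree $m$ by
\[
\psi(\sin^2\omega)=1-\frac{\sin^2\ell\omega}{\ell^2\sin^2\omega}
=\frac2{\ell^2}\sum_{i,i'=1}^\ell\sin^2\big((i-i')\omega\big).
\]
Then $\psi(0)=0$ and $0\le\psi\le1$ on $[0,1]$.
Consider a value $t=\sin^2\omega$ with $0<\omega\le\pi/2$.
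If $\ell^2t\ge2$, the first formula gives $\psi(t)\ge1/2$.
Otherwise $\ell\omega<\pi/\sqrt2$, and the second gives $\psi(t)\ge cm^2t$.
In both cases $t/\psi(t)\le C(t+m^{-2})$.
The weights $\beta_i=\binom ji\psi^i(1-\psi)^{j-i}$, $0\le i\le j$, sum to one
and satisfy
\begin{equation}\label{eq:weights}
t\sum_{i=0}^j\frac{\beta_i(t)}{i+1}\le\frac t{(j+1)\psi(t)}
\le\frac{C(t+m^{-2})}{j+1}\qquad(0<t\le1).
\end{equation}

By the Markov--Luk\'acs theorem, a polynomial in $t$ of degree $D$ that is
nonnegative on $[0,1]$ equals $\sigma_0+t(1-t)\sigma_1$ or
$t\sigma_0+(1-t)\sigma_1$. Here the $\sigma_i$ are SOS and the summands have
degree at most $D$. After substituting $t=\|z\|^2$, such a polynomial lies in
$Q_D$. In particular, $\beta_i(t)/t^i\in Q_{jm-i}$.
Multiply \eqref{eq:rez} by this polynomial and sum over $i$ to get
\[
\Big(t+\frac{nt}2\sum_{i=0}^j\frac{\beta_i(t)}{i+1}\Big)\|v\|^2
-\|M(z)v\|^2\in Q_{jm+2}.
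\]
The difference of the two ends of \eqref{eq:weights} lies in $Q_{jm+1}$ for the
same reason. This proves \eqref{eq:block2}.
\end{proof}

\begin{theorem}\label{thm:high}
For all $k\ge2$, we have $\theta_k(r,3)\le C(\sqrt{r/k}+\log k)$.
\end{theorem}
\begin{proof}
In \eqref{eq:normal}, put $z=u/2$ and $v=(s_iz_i)_i$.
Then $1-\|z\|^2\in Q_1$, because
\[
4-\|u\|^2=2g+2(1-\|\xi^0\|^2)+\|\xi+\xi^0\|^2 .
\]
It suffices to prove
\begin{equation}\label{eq:goal}
C(\sqrt{r/k}+\log k)\|v\|^2+P(z)\in Q_k .
\end{equation}

We split $P$ dyadically, as in the Rademacher--Menshov argument.
Pad $z$ and $(s_i)$ with zeros to a length $r'<2r$ that is a power of two.
For $N=1,2,4,\dots,r'$, divide $\{1,\dots,r'\}$ into $N$ equal intervals.
We call them the intervals of level $N$.
If $|J|\ge2$, let $J_-$ and $J_+$ be the left and right halves of $J$.
If $|J|=1$, let $J_-=J_+=J$.
The set $\{1,\dots,l-1\}$ is the disjoint union of the halves $J_-$ with
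$|J|\ge2$ and $l\in J_+$. So \eqref{eq:ql} gives
\[
P(z)=\sum_{|J|\ge2}3T(z_{J_+},z_{J_-},z_{J_-}+2z_{<J})
+\sum_{|J|=1}T(z_J,z_J,z_J+3z_{<J}).
\]
Regard each summand as a trilinear form in three copies of $z$.
The bounds \eqref{eq:tri} and $|P(e_l)|\le s_l^2$ then show that
\[
P(z)=6\sum_Jv_{J_-}^TM_J(z_{J_+})\,v,
\]
where each $M_J$ is linear and $\|M_J(y)\|\le\|y\|$.

Fix a level $N$, and put $t_J=\|z_{J_+}\|^2$.
Note that $|J_+|\le2r/N$ and $1-t_J\in Q_1$.
If $N\ge k$, apply \eqref{eq:block1}.
If $N<k$, apply \eqref{eq:block2} with $m=\lceil\sqrt N\rceil$ and
$j=\lfloor(k-2)/m\rfloor$. Then $jm+2\le k$ and $j+1\ge k/(4\sqrt N)$.
We obtain
\[
\kappa_N^2(t_J+1/N)\|v\|^2-\|M_Jv\|^2\in Q_k,\qquad
\kappa_N=\begin{cases}
C\sqrt{r/N},&N\ge k,\\
C\big(1+N^{-1/4}\sqrt{r/k}\big),&N<k.
\end{cases}
\]
Add $\|\kappa_Nv_{J_-}+M_Jv\|^2$, divide by $\kappa_N$, and sum over the $N$
intervals of this level.
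The polynomial $\|v\|^2-\sum_J\|v_{J_-}\|^2$ is SOS, and
$1-\sum_Jt_J\in Q_1$. Therefore
\[
3\kappa_N\|v\|^2+2\sum_{J\text{ of level }N}v_{J_-}^TM_Jv\in Q_k .
\]
As $N$ runs over powers of two, $\sum_N\kappa_N\le C(\sqrt{r/k}+\log k)$.
Summing over the levels gives \eqref{eq:goal}.
\end{proof}

These bounds have a dual form for moments.
Let $R>\theta_k(r,3)$, and let $\mathscr L$ be a linear functional that is
nonnegative on $Q_k$. Then $\mathscr L$ is nonnegative on $\Pc_3(B_R)$.
So its moments up to degree three are those of a measure supported in $B_R$.
No flat truncation condition is needed.

\section{CCO with quartic perturbation}\label{sc:quartic}

The following theorem contains Theorem~\ref{thm:main}(iii).

\begin{theorem}\label{thm:quartic}
Let $r\ge2$ and $d\ge4$. Let $V\subseteq\re^r$ be bounded, and let
$\Omega\subseteq\re^r$ be nonempty and open.
Then no semidefinite representable set $K$ satisfies
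$\Pc_d(V)\subseteq K\subseteq\Pc_d(\Omega)$.
\end{theorem}

The proof uses the bivariate quartics
\begin{equation}\label{eq:family}
p_{\tau,\rho}(t,y)=\big(y^2-(t+\tau)y+\rho^2\big)^2+\rho^3y,\qquad\rho>0.
\end{equation}
They are nonnegative on the half-plane $t+\tau\ge0$.
This is clear for $y\ge0$. For $y<0$, the square is at least
$(y^2+\rho^2)^2\ge2\rho^3|y|$.
We show that their certificates must approximate the function $1/(t+\tau)$.
A finite dimensional space cannot do this for infinitely many $\tau$.

\begin{proof}
Suppose $K$ exists. Intersect $K$ with the space of polynomials of degree at
most four in $(t,y)=(\xi_1,\xi_2)$, and project $V,\Omega$ to this plane.
This reduces the claim to $r=2$ and $d=4$.
Take $W$ from Lemma~\ref{lem:shadow}.
After a translation in $y$, its box is $I\times(-\delta,\delta)$ for a bounded
open interval $I$.
Choose $\tau_0$ such that $t+\tau_0>0$ on $V$ and on $I$. Then
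\begin{equation}\label{eq:inK}
p_{\tau,\rho}(t,y/\eta)\in K\qquad
\text{for all }\tau\ge\tau_0,\ \rho>0,\ \eta>0.
\end{equation}

\emph{Step 1: reduction to squares that are quadratic in $y$.}
Filter $W$ by the order of vanishing along $y=0$.
By analyticity, only the zero function vanishes to infinite order.
So $W$ has a basis
\[
F_\alpha(t,y)=y^{j_\alpha}\varphi_\alpha(t)+O(y^{j_\alpha+1})
\]
whose leading terms $F^0_\alpha=y^{j_\alpha}\varphi_\alpha(t)$ are linearly
independent.
The functions $F_\alpha^\eta(t,y)=\eta^{-j_\alpha}F_\alpha(t,\eta y)$ converge
to $F_\alpha^0$ pointwise on $I\times\re$ as $\eta\to0$.

Fix $\tau\ge\tau_0$ and $\rho>0$.
By \eqref{eq:inK}, there are matrices $Z_\eta\succeq0$ with
\[
p_{\tau,\rho}=(F^\eta)^TZ_\eta F^\eta\qquad
\text{on }I\times(-\delta/\eta,\delta/\eta).
\]
Choose $\dim W$ points at which the values of the vector $F^0$ form a basis.
Evaluating at these points shows that $Z_\eta$ stays bounded as $\eta\to0$.
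A limit point gives $p_{\tau,\rho}=\sum_iw_i^2$ on $I\times\re$, where each
$w_i$ is a linear combination of the $F_\alpha^0$.
For fixed $t$, leading terms in $y$ cannot cancel in a sum of squares. Hence
\[
w_i(t,y)=A_i(t)+B_i(t)y+C_i(t)y^2,\qquad
A_i,B_i,C_i\in\operatorname{span}\{\varphi_\alpha\}.
\]
Let $E$ be the span of $1$ and all products $\varphi_\alpha\varphi_\beta$.
This finite dimensional space does not depend on $\tau$ or $\rho$.

\emph{Step 2: the space $E$ contains $1/(t+\tau)$.}
For $t\in I$, put $s=t+\tau>0$ and $q(y)=y^2-sy+\rho^2$. The polynomial
\[
\sum_iw_i(t,y)w_i(t,y')-q(y)q(y')-\tfrac12\rho^3(y+y')
\]
is symmetric in $y,y'$, has degree at most two in each, and vanishes for
$y=y'$. It therefore equals $\lambda_\rho(t)(y-y')^2$ for a scalar
$\lambda_\rho(t)$.
Comparing the coefficients of $y^2$ at $y'=0$ gives
\[
\lambda_\rho=\sum_iA_iC_i-\rho^2\in E .
\]
If $2\rho<s$, then $q$ has positive roots $y_\pm$ with sum $s$ and product
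$\rho^2$. At these roots $p_{\tau,\rho}(t,y_\pm)=\rho^3y_\pm$.
The Cauchy--Schwarz inequality gives
\[
\Big|\tfrac12\rho^3s+\lambda_\rho(t)(s^2-4\rho^2)\Big|
=\Big|\sum_iw_i(t,y_+)w_i(t,y_-)\Big|
\le\rho^3\sqrt{y_+y_-}=\rho^4 .
\]
Thus $-2\rho^{-3}\lambda_\rho(t)\to1/(t+\tau)$ for every $t\in I$ as
$\rho\to0$.

A finite dimensional space of functions is closed under pointwise limits.
So $1/(t+\tau)\in E$ for every $\tau\ge\tau_0$.
These functions are linearly independent on $I$, which contradicts
$\dim E<\infty$.
\end{proof}

The failure also appears in optimal values.

\begin{example}
Let $r=2$, $d=4$, $\mu=0$ and $\Lambda=I$. Fix any $k$ and any $R\ge1$.
By Theorem~\ref{thm:quartic}, there is $p\in\Pc_4(B_R)\setminus Q_k$.
Take $X=[0,1]$, $f(x)=x$ and $h(x,\xi)=(1-x)p(\xi)$.
Every $x\in X$ is feasible for \eqref{eq:robust} with $\Gamma=R^2$.
Only $x=1$ is feasible for \eqref{eq:sos} with $\Gamma=1$.
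Hence $f^{\min}(R^2)=0$, while $f_k^{sos}(1)=1$.
\end{example}

\section{Conclusion and Discussions}\label{sc:conclusion}

We have determined when the relaxation order in the robust approximation of
\eqref{eq:cco} can be traded for the size of the uncertainty set.
A finite inflation factor exists if and only if $r=1$ or $d\le3$.
In these cases the lowest order already has a finite factor, and higher orders
bring it arbitrarily close to one.
In all other cases no semidefinite description has a finite factor.

The exact growth of the factor for cubics is not determined here.
A lower bound follows from known integrality gaps.
If a cubic form $F$ has maximum $1$ on the unit sphere, then
$R\|\xi\|^2-F\in\Pc_3(B_R)$. So $R-F\in Q_k$ for every $R>\theta_k(r,3)$.
Thus $\theta_k(r,3)$ is at least the worst-case ratio of the $k$th relaxation
for cubic forms on the sphere.
For $k=2$, that ratio is at least $r^{1/4}$ up to logarithmic factors
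\cite{HSS15}. In particular, the factor must grow with the dimension.

Several questions remain.
Where does $\theta_2(r,3)$ lie between $r^{1/4}$ and $r^{1/2}$?
Can the term $\log k$ in Theorem~\ref{thm:high} be removed?
How fast does $\theta_k(r,3)$ tend to one for fixed $r$?

\end{document}
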